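# The Price of Decentralization in Energy-Optimal Coordination of Connected and Automated Vehicles Along a Single-Lane Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coordination, each connected and automated vehicle (CAV) receives its crossing times and commits to a trajectory without regard to its followers. We determine, up to constant factors, how much control energy this loses against the centralized optimum for the same crossing times. We consider a single-lane corridor without turning or merging traffic, whose links are sufficiently long and of comparable length. Scheduled speeds lie strictly inside the limits and are high enough for the time headway to leave a safe gap, and no CAV enters on a collision course. Let a link carry on the order of $n$ CAVs, let each CAV know the schedule of $k$ followers, and put $\nu=n/(k+1)$. With one conflict zone, the best worst-case energy ratio is bounded. With two or more, it is $\Theta(1+\nu/\log^2(2+\nu))$. The lower bound holds for every planner, including randomized ones, and a closed-form planner attains it. We also construct a planner that uses only nearby zones, satisfies all constraints exactly, and is within a factor $1+\varepsilon$ of the optimum with $k=O(n/\varepsilon)$. The bounds do not depend on the number of CAVs or zones.

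## 1 Introduction

Communication allows CAVs to agree on when each will pass a point of conflict, and to approach that point smoothly. A widely used architecture has two levels. The upper level assigns crossing times, and at the low level each CAV minimizes its own squared acceleration; see Malikopoulos et al. (2018). Constrained solutions of such single-vehicle problems have been derived by Xiao and Cassandras (2021), Mahbub and Malikopoulos (2021), and Tzortzoglou et al. (2026). Their feasibility has been studied by Zhang et al. (2016) and Tzortzoglou et al. (2024). Sequential planners with other objectives appear in Miculescu and Karaman (2016) and Timmerman and Boon (2019). The architecture has been extended to adjacent intersections by Chalaki and Malikopoulos (2022).

The closest work is Mahbub et al. (2020), who treated a corridor of several conflict zones under a hard rear-end constraint. They solved each zone separately and left open how much the interaction of zones matters in dense traffic. In these papers, a trajectory is optimal given the trajectories ahead of it. We are not aware of a bound that compares the resulting total energy with the corridor-wide optimum, or of a lower bound for arbitrary decentralized planners.

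In this paper, we prove both for a given schedule, under Assumptions 1–4 below. Let $R_k$ be the best worst-case ratio to the centralized optimum when each CAV previews $k$ followers. In a corridor with at least two conflict zones,

$$
\max\{1,\;c\,\phi(\nu)\}\le R_k\le 1+C\phi(\nu),\qquad \phi(\nu)=\frac{\nu}{\log^2(2+\nu)},\quad \nu=\frac n{k+1},\tag{1}
$$

where $n$ measures how many CAVs a link carries. This has three consequences.

1. Without preview, the price of decentralization is of order $n/\log^2 n$. With a single zone it is bounded, so the loss comes from the interaction of zones.
2. A bounded ratio is possible if and only if the preview is at least a fixed fraction of $n$.
3. As $k/n\to\infty$, decentralized planning becomes optimal, uniformly in the numbers of zones and CAVs.

We also show that the zone-by-zone rule of Mahbub et al. (2020) has a worst-case ratio of order at least $n$ in this setting. It is therefore not the best rule among those that ignore followers.

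Several of our tools come from elsewhere. The target in (6) is a one-sided form of the extension formula of McShane (1934). Limiting the slopes of an interpolant to preserve its shape goes back to Fritsch and Carlson (1980). Spreading a transition over dyadic scales is the classical logarithmic cutoff. Averaging the solutions of overlapping problems follows Lin et al. (2012). Locality results for constrained programs are known under uniform constraint qualifications (Shin et al., 2022). We need no independence of the active constraints, because we construct a strictly safe solution of low energy.

Section 2 introduces the model. Section 3 constructs the planners, and Section 4 proves the lower bounds. Section 5 discusses the results and their limitations.

## 2 Problem Formulation

The corridor begins at $x_0=0$ and has conflict zones at $x_1<\dots<x_Z$. *Link* $z$ is the segment $[x_{z-1},x_z]$. It has length $L_z$ and serves as the control zone of conflict zone $z$. The CAVs are numbered $1,\dots,N$ in order of entry.

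CAV $i$ enters at time $t_i^0$ with speed $v_i^0$, and the upper level assigns it the time $t_i^z$ at zone $z$. We call these data the *schedule*. Lateral conflicts with crossing traffic are resolved by the schedule, which may come from any upper-level rule.

### 2.1 Vehicle model, constraints, and assumptions

On $[t_i^0,t_i^Z]$, CAV $i$ obeys

$$
\dot p_i=v_i,\quad \dot v_i=u_i,\qquad v_i(t_i^0)=v_i^0,\qquad p_i(t_i^z)=x_z\quad(0\le z\le Z).\tag{2}
$$

Its speed and control satisfy

$$
0\le v_{\min}\le v_i\le v_{\max},\qquad u_{\min}\le u_i\le u_{\max},\tag{3}
$$

with $u_{\min}<0<u_{\max}$. While CAVs $i-1$ and $i$ are both in the corridor, rear-end safety requires

$$
p_{i-1}(t)-p_i(t)\ge\delta>0.\tag{4}
$$

Fix $\gamma\ge1$, a headway $\rho$, and speeds $v_{\min}<\underline v<\overline v<v_{\max}$ with $\rho\underline v>\delta$. The letters $c$ and $C$ denote positive constants that depend only on these parameters, on $\delta$, and on the limits in (3). Their values may change from line to line.

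**Assumption 1.** Every CAV traverses the whole corridor in a single lane, and $L\le L_z\le\gamma L$ for all $z$.

**Assumption 2.** We have $t_i^z-t_{i-1}^z\ge\rho$ for all $i\ge2$ and $0\le z\le Z$. All entry speeds, and all mean link speeds $L_z/(t_i^z-t_i^{z-1})$, lie in $[\underline v,\overline v]$.

**Assumption 3.** For all $i\ge2$, $\;t_i^0+L/v_i^0\ge t_{i-1}^0+L/v_{i-1}^0$.

**Assumption 4.** $L\ge L_0$, where $L_0$ is a constant chosen in the proof of Theorem 1.

The first assumption allows side traffic to cross the corridor but not to join it. The second describes moving traffic, in which the scheduled headway leaves more than the safe distance. The third says that a CAV would not pass its predecessor within distance $L$ if both kept their entry speeds. The fourth ensures that speed changes fit within the acceleration limits.

Throughout, we write

$$
n=\frac{L}{\rho\underline v}.
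$$

This is the number of CAVs on a link of length $L$ at headway $\rho$ and speed $\underline v$.

### 2.2 Low-level optimal control problem

A family of trajectories $p=(p_i)$ is *feasible* if it satisfies (2)–(4). The centralized problem is

$$
J^*=\min_{p\ \text{feasible}}J(p),\qquad J(p)=\frac12\sum_{i=1}^N\int_{t_i^0}^{t_i^Z}u_i^2\,dt .
$$

The feasible set is closed and convex, and Theorem 1 will show that it is nonempty. Hence the minimum is attained.

**Definition 1.** A *planner with preview $k\ge0$* assigns a feasible family to every schedule satisfying the assumptions, so that $p_i$ depends only on the data of CAVs with index at most $i+k$. It may use a common random seed.

**Definition 2.** For a given corridor, the *price of decentralization* $R_k$ is the infimum of all $R$ for which some planner with preview $k$ satisfies $\mathbb E J\le RJ^*$ on every such schedule, for every $N$.

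A planner with preview $0$ may use all earlier trajectories and all of the CAV's own crossing times. It lacks only knowledge of the followers.

## 3 Analytical Solution

We work with *pace*, the reciprocal of speed. For $0\le z<Z$, the scheduled paces after and before $x_z$ are

$$
b_i^z=\frac{t_i^{z+1}-t_i^z}{L_{z+1}},\qquad a_i^z=b_i^{z-1}\ \ (z\ge1),\qquad a_i^0=\frac1{v_i^0}.
$$

Put

$$
\kappa_i^z=|a_i^z-b_i^z|,\qquad S=\frac1L\sum_{i=1}^N\sum_{z=0}^{Z-1}(\kappa_i^z)^2 .
$$

**Lemma 1.** Every family satisfying (2) has $J\ge cS$.

**PROOF.** By the mean value theorem and the entry condition, $v_i$ takes both values $1/a_i^z$ and $1/b_i^z$ on the links adjacent to $x_z$. These values differ by at least $\underline v^2\kappa_i^z$. The CAV spends at most $2\gamma L/\underline v$ on those links. By the Cauchy–Schwarz inequality, $\int u_i^2\ge c(\kappa_i^z)^2/L$ there. Summing over $z$ counts each link at most twice. ∎

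### 3.1 Choosing the pace at a conflict zone

Fix an interior zone $1\le z<Z$ and omit the superscript $z$. Let

$$
\alpha_i=\min(a_i,b_i),\qquad \beta_i=\max(a_i,b_i).
$$

A crossing pace in $[\alpha_i,\beta_i]$ is inexpensive for CAV $i$. Safety, however, requires closely spaced CAVs to cross at similar paces. The key observation is that these demands are compatible:

$$
\alpha_l\le\beta_j+|t_l-t_j|/L\qquad\text{for all }j,l.\tag{5}
$$

If $j<l$, then CAV $l$ also follows CAV $j$ at $x_{z-1}$, so $a_l-a_j\le(t_l-t_j)/L$. If $l<j$, their order at $x_{z+1}$ gives $b_l-b_j\le(t_j-t_l)/L$. Either inequality implies (5).

Using its preview, CAV $i$ computes the target

$$
y_i=\max_{i\le l\le\min(i+k,N)}\bigl\{\alpha_l-(t_l-t_i)/L\bigr\}.\tag{6}
$$

By (5) and the triangle inequality,

$$
\alpha_j-\frac{t_j-t_i}L\le y_i\le\beta_j+\frac{t_j-t_i}L\qquad\text{for } i\le j\le \min(i+k,N).\tag{7}
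$$

In particular, $y_i\in[\alpha_i,\beta_i]$.

**Definition 3.** The *paces limited at rate $\lambda\ge1/L$* are defined recursively. We set $s_1=y_1$, and $s_i$ is the point nearest to $y_i$ subject to

$$
|s_i-s_{i-1}|\le\lambda(t_i-t_{i-1}).
$$

Each $s_i$ lies between $s_{i-1}$ and $y_i$, so all of them belong to $[1/\overline v,1/\underline v]$.

**Lemma 2.** Let $e_i$ be the distance from $s_i$ to $[\alpha_i,\beta_i]$. Then

$$
\sum_i e_i^2\le\frac{\nu}{\lambda L}\sum_i\kappa_i^2 .
$$

**PROOF.** Suppose that $s_l=\beta_l+e_l$ with $e_l>0$. Then $s_l>y_l$. Let $i<l$ be the last earlier index with $s_i\le y_i$, which exists because $s_1=y_1$. From $i$ to $l$, the pace decreases at the maximal rate. Hence

$$
y_i\ge s_i=s_l+\lambda(t_l-t_i)\ge\beta_l+e_l+(t_l-t_i)/L .
$$

In view of (7), this forces $l>i+k$. For $i\le j\le i+k$, inequalities (7) and (5) give

$$
\beta_j\ge y_i-\frac{t_j-t_i}L\ge\beta_l+e_l+\frac{t_l-t_j}L\ge\alpha_j+e_l .
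$$

Therefore

$$
e_l^2\le\frac1{k+1}\sum_{j=i}^{i+k}\kappa_j^2 .
$$

Moreover, $\lambda\rho(l-i)\le|s_i-s_l|\le1/\underline v$, so $l-i\le n/(\lambda L)$.

The case $s_l=\alpha_l-e_l$ is symmetric, since (5) and (7) are two-sided. Each index $j$ is thus used by at most $n/(\lambda L)$ indices $l$. Summing over $l$ proves the claim. ∎

### 3.2 Closed-form trajectories

Choose $\eta\in(0,1/4]$ so small that the paces in

$$
\Pi=\Bigl[\frac1{\overline v}-\frac\eta{\underline v},\ \frac{1+\eta}{\underline v}\Bigr]
$$

correspond to speeds strictly between $v_{\min}$ and $v_{\max}$, and that

$$
\delta':=\rho\underline v\,\frac{1-2\eta}{1+\eta}>\delta .
$$

Fix a $C^2$ function $\Psi\ge0$ on $[0,\infty)$ with

$$
\Psi(0)=0,\qquad \Psi'(0)=1,\qquad -\eta\le\Psi'\le1,\qquad \Psi=0\ \text{on }[\eta,\infty).
$$

We divide every speed change equally among $M$ length scales. Put

$$
M=\bigl\lceil\tfrac12\log_2(2+\nu)\bigr\rceil,\qquad \ell_m=2^{-m}L,\qquad \psi_m(\xi)=\ell_m\Psi(\xi/\ell_m)\quad(1\le m\le M).
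$$

At each interior zone, let $s_i^{z,m}$ be the paces limited at rate $\lambda_m=M/\ell_m$. At the entry, let $s_i^{0,m}=1/v_i^0$.

We now prescribe the time $\tau_i(x)$ at which CAV $i$ passes position $x$. For $0\le\xi\le L/2$, set

$$
\begin{aligned}
\tau_i(x_z+\xi)&=t_i^z+b_i^z\xi+\frac1M\sum_{m=1}^M(s_i^{z,m}-b_i^z)\psi_m(\xi), &&0\le z<Z,\\
\tau_i(x_z-\xi)&=t_i^z-a_i^z\xi-\frac1M\sum_{m=1}^M(s_i^{z,m}-a_i^z)\psi_m(\xi), &&0<z<Z.
\end{aligned}\tag{8}
$$

Elsewhere, $\tau_i$ is the piecewise linear interpolant of the schedule. Let $\hat p_i$ be the inverse function of $\tau_i$.

**Theorem 1.** Under Assumptions 1–4, formula (8) defines a planner with preview $k$, and

$$
J(\hat p)\le C\bigl(1+\phi(\nu)\bigr)S .\tag{9}
$$

All its paces lie in $\Pi$, all its gaps are at least $\delta'$, and

$$
|\hat u_i|\le C2^M/L\le\tfrac12\min(u_{\max},-u_{\min}).\tag{10}
$$

**PROOF.** *Dynamics and limits.* At an interior zone, both one-sided derivatives of $\tau_i$ equal $M^{-1}\sum_m s_i^{z,m}$. At the entry, the derivative is $1/v_i^0$. Thus $\tau_i$ is $C^1$ and piecewise $C^2$.

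After a zone, $\tau_i'$ is an average of terms $b+(s-b)\Psi'$, each of which lies in $\Pi$. The same holds before a zone, with $a$ in place of $b$. Hence $\hat p_i$ is well defined and satisfies (2).

Since $\hat u_i=-\tau_i''/(\tau_i')^3$ and $|\psi_m''|\le C/\ell_m$, we have $|\hat u_i|\le C2^M/L$. Now $2^M\le2\sqrt{2+n}$, so this bound tends to zero as $L\to\infty$, uniformly in $k$. We choose $L_0\ge\rho\underline v$ so that (10) holds.

*Safety.* Fix a zone, let $g=t_i^z-t_{i-1}^z$, and let $\Delta$ denote the value for CAV $i$ minus that for CAV $i-1$. With $\bar\psi=M^{-1}\sum_m\psi_m$, we have $0\le\bar\psi(\xi)\le\xi$ and

$$
\Delta\tau(x_z+\xi)=g+\bigl(\xi-\bar\psi(\xi)\bigr)\Delta b^z+\frac1M\sum_m\psi_m(\xi)\,\Delta s^{z,m}.
$$

Assumption 2 gives $\Delta b^z\ge-(g-\rho)/L$. Definition 3, or Assumption 3 when $z=0$, gives $\Delta s^{z,m}\ge-\lambda_mg$. Also,

$$
\frac1M\sum_m\lambda_m\psi_m(\xi)=\sum_m\Psi(\xi/\ell_m)\le2\eta ,
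$$

because a nonzero term is at most $\xi/\ell_m<\eta$, and these numbers form a geometric sequence. Consequently,

$$
\Delta\tau(x_z+\xi)\ge g-\tfrac12(g-\rho)-2\eta g\ge(1-2\eta)\rho .
$$

Before a zone, the same calculation uses $\Delta a^z\le(g-\rho)/L$ and $\Delta s^{z,m}\le\lambda_mg$. Elsewhere, $\Delta\tau$ is a convex combination of two scheduled headways.

Thus CAV $i-1$ passes every point at least $(1-2\eta)\rho$ earlier than CAV $i$. Its speed is at least $\underline v/(1+\eta)$, so the gap is at least $\delta'$.

*Energy.* We have

$$
\int\hat u_i^2\,dt=\int(\tau_i'')^2(\tau_i')^{-5}dx\le C\int(\tau_i'')^2dx .
$$

Different scales are nearly orthogonal, in the sense that

$$
\int|\psi_m''\psi_{m'}''|\,d\xi\le \frac{C\,2^{-|m-m'|/2}}{\sqrt{\ell_m\ell_{m'}}}.
$$

Summing the geometric series gives $\int(\sum_m f_m\psi_m'')^2\le C\sum_m f_m^2/\ell_m$ for any coefficients $f_m$. Each difference $s-a$ or $s-b$ in (8) is at most $\kappa+e$ in absolute value. Lemma 2, with $\lambda_mL=M2^m$, now yields

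$$
J(\hat p)\le\frac C{M^2}\sum_{m=1}^M2^m\Bigl(1+\frac{\nu}{M2^m}\Bigr)S\le C\,\frac{2^M+\nu}{M^2}\,S .
$$

Our choice of $M$ gives (9). ∎

Taking $k\ge n$ and using Lemma 1, we obtain

$$
cS\le J^*\le CS.\tag{11}
$$

Lemma 1 did not use (4). Under our assumptions, rear-end safety therefore raises the centralized optimum by at most a constant factor.

**Corollary 1.** Under Assumptions 1–4, if $Z=1$, then $R_0\le C$.

**PROOF.** Use (8) with $k\ge n$. There is no interior zone, so each trajectory depends only on that CAV's own data. ∎

### 3.3 Near-optimal trajectories from local problems

The closed-form trajectories satisfy every inequality constraint with a margin. We use that margin to join the solutions of overlapping local problems.

**Theorem 2.** Under Assumptions 1–4, for all integers $k\ge0$ and $w\ge1$ there is a deterministic planner with preview $k$ such that

$$
J\le\Bigl(1+C\phi(\nu)+\frac Cw\Bigr)J^*.
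$$

Its trajectories on link $z$ depend only on schedule data at zones $z'$ with $|z'-z|\le2w+1$.

**PROOF.** Put $\theta=C_0(\nu+1/w)$, where $C_0\ge1$ is a constant chosen below. If $\theta\ge1$, then $\phi(\nu)+1/w$ is bounded below by a positive constant, and Theorem 1 suffices. Assume that $\theta<1$. Then $\nu<1$ and $M=1$, so $|\hat u_i|\le C/L$ and $J(\hat p)\le CJ^*$.

*Step 1: local problems.* For each integer $q$, define

$$
\chi_q(x)=\cos^2\Bigl(\frac\pi2\Bigl(\frac x{wL}-q\Bigr)\Bigr)\quad\text{if }\Bigl|\frac x{wL}-q\Bigr|\le1,
$$

and $\chi_q(x)=0$ otherwise. These functions sum to one and satisfy

$$
|\chi_q'|\le\frac{\pi\sqrt{\chi_q}}{wL},\qquad|\chi_q''|\le\frac C{(wL)^2}\quad\text{a.e.}
$$

Let $\mathcal W_q$ be the set of links on which $\chi_q$ is not identically zero. It consists of at most $2w+1$ consecutive links, and each link belongs to at most $\gamma+3$ such sets. For $z\in\mathcal W_q$, put

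$$
\omega_q^z=w^{-2}+\max_{\text{link }z}\chi_q .
$$

Then $\sum_{q:\,z\in\mathcal W_q}\omega_q^z\le1+C/w$.

Let $\mathcal B_j=\{j,\dots,j+k\}\cap\{1,\dots,N\}$ for $1-k\le j\le N$. Every CAV belongs to exactly $k+1$ of these blocks. Let $p^{jq}$ minimize

$$
\sum_{i\in\mathcal B_j}\sum_{z\in\mathcal W_q}\omega_q^z\int_{t_i^{z-1}}^{t_i^z}u_i^2\,dt\tag{12}
$$

over trajectories of the CAVs of $\mathcal B_j$ on the links of $\mathcal W_q$. We impose the crossing times, the limits (3), and the entry speeds if $1\in\mathcal W_q$. We impose (4) whenever both CAVs belong to the block and are on these links.

The restriction of the centralized optimum is feasible for this problem. A minimizer exists and is unique by strict convexity. Writing $F_{jq}$ for the minimum, we have

$$
\frac1{k+1}\sum_{j,q}F_{jq}\le2\Bigl(1+\frac Cw\Bigr)J^*.\tag{13}
$$

*Step 2: averaging.* Set $\mu_i^{jq}(t)=\chi_q(\hat p_i(t))/(k+1)$ if $i\in\mathcal B_j$, and zero otherwise. These weights sum to one, and $p_i^{jq}(t)$ is defined whenever its weight is positive. With $d_i^{jq}=p_i^{jq}-\hat p_i$, define

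$$
\bar p_i=\hat p_i+\sum_{j,q}\mu_i^{jq}d_i^{jq},\qquad p_i=(1-\theta)\bar p_i+\theta\hat p_i .
$$

The planner outputs $p$. It uses only the information stated in the theorem.

Each $d_i^{jq}$ vanishes at the crossing times, and its derivative vanishes at the corridor entry. Each weight vanishes to first order at any end of its window that lies inside the corridor. Thus $p$ satisfies (2).

The trajectories $p_i^{jq}$ and $\hat p_i$ are always on the same link. Hence $|d_i^{jq}|\le\gamma L$, and also $|\dot d_i^{jq}|\le v_{\max}$. On link $z$,

$$
|\dot\mu_i^{jq}|\le\frac{C\sqrt{\omega_q^z}}{(k+1)wL},\qquad
|\ddot\mu_i^{jq}|\le\frac{C\sqrt{\omega_q^z}}{(k+1)wL^2}.\tag{14}
$$

Differentiation gives

$$
\bar v_i=\sum\mu_i^{jq}v_i^{jq}+\sum\dot\mu_i^{jq}d_i^{jq},\qquad
\bar u_i=\sum\mu_i^{jq}u_i^{jq}+r_i,
$$

where $r_i=\sum(2\dot\mu_i^{jq}\dot d_i^{jq}+\ddot\mu_i^{jq}d_i^{jq})$. By (14), $\bar p$ violates the limits (3) by at most $C/w$. Since $\hat p$ has fixed margins, $p$ satisfies (3) if $C_0$ is large enough.

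*Step 3: safety.* Fix a time at which CAVs $i-1$ and $i$ are in the corridor, and let $\hat g=\hat p_{i-1}-\hat p_i\ge\delta'$. Define $\sigma$ by

$$
\sum_{j,q}\min(\mu_{i-1}^{jq},\mu_i^{jq})=1-\sigma .
$$

The two CAVs share $k$ blocks, and at most two functions $\chi_q$ are positive at any point. Therefore

$$
\sigma\le\frac1{k+1}+\frac{2\pi\hat g}{wL}.
$$

Wherever both weights are positive, the local rear-end constraint gives $d_{i-1}^{jq}-d_i^{jq}\ge\delta-\hat g$. The remaining weights have total $\sigma$ for each CAV. It follows that

$$
\bar p_{i-1}-\bar p_i\ge\hat g-(1-\sigma)(\hat g-\delta)-2\gamma L\sigma\ge\delta-2\gamma L\sigma .
$$

Now $L/(k+1)=\rho\underline v\,\nu$, and $\hat g\ge\delta'>\delta$. Hence

$$
2\gamma L\sigma\le C(\nu+1/w)(\hat g-\delta).
$$

For large enough $C_0$, this deficit is at most the margin $\theta(\hat g-\delta)$ supplied by $\hat p$. Thus $p$ satisfies (4).

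*Step 4: energy.* By Jensen's inequality and (13),

$$
\sum_i\int\Bigl(\sum_{j,q}\mu_i^{jq}u_i^{jq}\Bigr)^2dt\le2\Bigl(1+\frac Cw\Bigr)J^*.
$$

On one link, $d=d_i^{jq}$ vanishes at both ends, so $\dot d$ also has a zero. The $L^2$ norms on that link therefore satisfy $\|\dot d\|\le CL\|\ddot d\|$ and $\|d\|\le CL^2\|\ddot d\|$.

At most $C(k+1)$ terms contribute to $r_i$ on a link. By (14) and Cauchy–Schwarz,

$$
\sum_i\int r_i^2\,dt\le\frac{C}{(k+1)w^2}\sum_{j,q}\sum_{i\in\mathcal B_j}\sum_{z\in\mathcal W_q}\omega_q^z\int_{t_i^{z-1}}^{t_i^z}(u_i^{jq}-\hat u_i)^2dt\le\frac{CJ^*}{w^2}.
$$

The last step uses (13) and $J(\hat p)\le CJ^*$. The triangle inequality gives $J(\bar p)\le(1+C/w)J^*$. By convexity,

$$
J(p)\le(1-\theta)J(\bar p)+\theta J(\hat p)\le(1+C\nu+C/w)J^*.
$$

Finally, $\nu\le C\phi(\nu)$ for $\nu<1$. ∎

Letting $w\to\infty$ proves the upper bound in (1). For $0<\varepsilon\le1$, a ratio of $1+\varepsilon$ needs only $O(n/\varepsilon)$ followers and $O(1/\varepsilon)$ neighboring zones.

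## 4 Worst-Case Traffic Scenarios

Let $Z\ge2$ and $h=k+1$. We use two schedules in which CAV $i$ crosses the first zone at $t_i^1=(i-1)\rho$.

In both, the first $2h$ CAVs form the *head*. They enter at speed $\underline v$, have mean speed $\underline v$ on link 1, and have mean speed $\overline v$ on all later links. The remaining CAVs form the *tail*.

**Scenario 1:** the entry speed and all mean link speeds of the tail equal $\underline v$.

**Scenario 2:** the entry speed and all mean link speeds of the tail equal $\overline v$.

Assumption 2 holds, since the headway between head and tail is at least $\rho$ at every zone. Assumption 3 holds because

$$
t_i^0+L/v_i^0=t_i^1-(L_1-L)/v_i^0
$$

increases with $i$. Only the head contributes to $S$. By (11), both scenarios have

$$
J^*\le Ch/L.\tag{15}
$$

We first show that safety ties the speeds of nearby CAVs together. Take a feasible family for each scenario. Let $E_i$ be the integral of $u_i^2$ over links 1 and 2, summed over both scenarios. Put $T=L/\overline v$.

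**Lemma 3.** Suppose that $N\rho\le T/2$. In either scenario, for $j<l$ and $0<t\le T/2$,

$$
|v_j(0)-v_l(0)|\le\frac{v_{\max}\rho\,l}{t}+\sqrt{t(E_j+E_l)},\tag{16}
$$

and

$$
|v_l(0)-v_l^0|\le\sqrt{\gamma n\rho E_l}.\tag{17}
$$

**PROOF.** All CAVs are on links 1 and 2 during $[-T/2,T/2]$. The gap $g=p_j-p_l$ is nonnegative there, and $g(0)\le v_{\max}\rho l$. Taylor's formula and Cauchy–Schwarz give

$$
0\le g(\pm t)\le g(0)\pm t\dot g(0)+t^{3/2}\sqrt{E_j+E_l}.
$$

Choosing the sign opposite to that of $\dot g(0)$ proves (16). CAV $l$ entered at most $\gamma L/\underline v=\gamma n\rho$ before time $0$, so Cauchy–Schwarz also gives (17). ∎

**Theorem 3.** In every corridor with $Z\ge2$ that satisfies Assumptions 1 and 4, we have $R_k\ge c\,\phi(\nu)$. This remains true if the preview restriction applies only to the trajectories on link 1.

**PROOF.** Put $D=\overline v-\underline v$ and $A=4v_{\max}/D$. Let $Q\ge0$ be the largest integer with

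$$
AQ2^Qh\rho\le T/2 .
$$

This condition reads $Q2^Q\le c_0\nu$, where $c_0=\underline v/(2A\overline v)$. If $Q<2$, then $\nu$ is bounded, and the claim follows from $R_k\ge1$. Otherwise,

$$
Q\le C\log(2+\nu),\qquad \nu/2^Q\le CQ.\tag{18}
$$

Take $N=2^Qh$, fix the random seed, and run the planner on both scenarios. Divide the CAVs into the groups

$$
\mathcal G_0=\{1,\dots,h\},\qquad\mathcal G_m=\{2^{m-1}h+1,\dots,2^mh\}\quad(1\le m\le Q).
$$

Let $\mathcal E_m=\sum_{i\in\mathcal G_m}E_i$ and $E=\sum_m\mathcal E_m$. Choose $i_m\in\mathcal G_m$ with the least $E_i$, so that $E_{i_m}\le2\mathcal E_m/(2^mh)$.

Apply (16) to $i_{m-1}$ and $i_m$, with $t=AQ2^mh\rho$. In either scenario,

$$
|v_{i_{m-1}}(0)-v_{i_m}(0)|\le\frac D{4Q}+\sqrt{AQ\rho\,(4\mathcal E_{m-1}+2\mathcal E_m)} .
$$

Summing over $m$ and using Cauchy–Schwarz gives

$$
|v_{i_0}(0)-v_{i_Q}(0)|\le D/4+Q\sqrt{6A\rho E}.
$$

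By (17) and (18), $|v_{i_Q}(0)-v_{i_Q}^0|\le C\sqrt{QE}$. Hence

$$
|v_{i_0}(0)-v_{i_Q}^0|\le D/4+CQ\sqrt E.\tag{19}
$$

CAV $i_0$ previews only members of the head, and it is on link 1 at time $0$. Its speed $v_{i_0}(0)$ is therefore the same in both scenarios. CAV $i_Q$ belongs to the tail, so its two entry speeds differ by $D$. Adding (19) for the two scenarios yields

$$
D\le D/2+CQ\sqrt E,
$$

and so $E\ge c/Q^2$.

This holds for every seed. One of the two scenarios thus has $\mathbb EJ\ge c/Q^2$. By (15) and (18),

$$
R_k\ge\frac{cL}{hQ^2}\ge c\,\phi(\nu).\qquad∎
$$

Theorems 2 and 3 establish (1).

We finally apply the low-level rule of Mahbub et al. (2020) to our corridor. Under that rule, each CAV minimizes its own energy one link at a time, with free terminal speed, given its predecessor's trajectory.

**Corollary 2.** In the setting of Theorem 3, there is a schedule satisfying Assumptions 2 and 3 on which this rule either becomes infeasible or has $J\ge cnJ^*>0$.

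**PROOF.** Use the two scenarios with $h=1$ and $N=\lfloor\epsilon^2n\rfloor$, where $\epsilon\le\underline v/(2\overline v)$ is a small constant. We may assume $N\ge4$, since the claim is immediate for bounded $n$. Suppose that the rule is feasible in both scenarios.

CAV 1 keeps the speed $\underline v$ on link 1. On link 2, it spends no more energy than the single-link trajectory (8) with $M=1$. Thus $E_1\le C/L$.

For a tail CAV $l$, apply (16) with $j=1$ and $t=\epsilon n\rho$, and then (17), in both scenarios. We obtain

$$
D\le2\Bigl(v_{\max}\epsilon+\sqrt{\epsilon n\rho(E_1+E_l)}+\sqrt{\gamma n\rho E_l}\Bigr).
$$

Since $n\rho E_1\le C$, a small enough $\epsilon$ forces $E_l\ge c/L$. There are at least $cn$ tail CAVs, so one scenario has $J\ge cn/L$. Comparison with (15) completes the proof. ∎

## 5 Concluding Remarks and Discussion

Under Assumptions 1–4, we determined the order of the energy lost by decentralized trajectory planning in a corridor. An interior conflict zone forces closely spaced CAVs to cross at nearly the same speed. A CAV that chooses this speed without regard to its followers can impose it on many of them. Spreading the speed change over many length scales reduces the loss by a squared logarithm, and no planner does better in order. A preview of about one link of traffic makes the loss bounded, and a longer preview makes it arbitrarily small.

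The results concern the worst case for a given schedule. They do not optimize the crossing times or describe typical traffic, and we have not tried to make the constants small. The lower bound does not apply to a CAV that revises its approach after learning about more followers. For $k\gg n$, we do not know whether the excess $O(n/k)$ is sharp. Merging traffic is not covered, because (5) can fail between CAVs from different approaches. Extending (1) to merges, and to queues too slow for the time headway to ensure a safe gap, remains open.
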